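# The Price of Scale Invariance in High-Dimensional Partial Least Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial least squares (PLS) can predict well from many more predictors than observations, but its accuracy depends on the units of the predictors. The scaled predictor envelope model of Cook and Su (2016) treats these units as unknown parameters, and its authors left prediction with $n<p$ as an open problem. We determine the minimax prediction rate in this model, for normal data with one response, when each of the $p$ predictors has its own unknown scale. Let $K_1$ and $K_2$ bound the usual first- and second-order indices of immaterial variation, measured in the unknown units. The excess risk is of order
$$\min\Big\{1,\;K_1\log p+\min\big[(K_1\log p)^{1/2},\,(K_2\log^2p)^{1/3}\big]\Big\},$$
provided that $p$ exceeds a fixed power of $n$ and of $1/K_2$, and that this quantity is at least $u\log^8p/n$, where $u$ is the envelope dimension. With known units and one component, the risk is $O(1/n+K_2)$. A single scale-equivariant estimator attains the rate without knowing $u$, $K_1$ or $K_2$, although it is not computationally practical. The main tool is a bound on the metric entropy of the regression functions generated by all rescalings of the predictors.

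**Keywords:** Abundant regression, Envelope model, Metric entropy, Minimax risk, Partial least squares, Scale invariance.

## 1. Introduction

We study prediction in the linear regression
$$Y=\beta^TX+\varepsilon, \tag{1}$$
where $X\sim N_p(0,\Sigma)$, $\Sigma>0$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$. The response is scalar and normalized so that $\operatorname{var}(Y)\le1$. There are $n$ independent observations, $p\ge n$, and $n$ exceeds an absolute constant. The excess prediction error of a coefficient vector $b$ is
$$|b-\beta|_\Sigma^2=(b-\beta)^T\Sigma(b-\beta).$$
Unknown means can be removed by an orthogonal transformation of the sample, at the cost of one observation. The letters $c$ and $C$ denote positive absolute constants.

### 1.1. Partial least squares

PLS regresses $Y$ on a few linear combinations of the predictors. Cook et al. (2013) showed that these combinations estimate an envelope, the smallest reducing subspace of $\Sigma$ that contains $\beta$. The PLS coefficients can be inconsistent when $p/n$ does not vanish (Chun and Keleş, 2010). Nevertheless, Cook and Forzani (2018, 2019) found that PLS predictions can converge at the root-$n$ rate when $p\gg n$. This happens in abundant regressions, where variation inside the envelope dominates variation outside it. Bing et al. (2021) gave related bounds for principal component regression.

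These guarantees refer to the units in which the method is run. Rescaling a predictor changes the eigenvectors and eigenvalues of $\Sigma$, and standardizing need not recover favorable units. If most predictors are irrelevant, for instance, favorable units shrink them almost to zero, whereas standardizing gives them full weight.

### 1.2. Scaled predictor envelopes

Cook and Su (2016) made the units part of the model. Their scaled predictor envelope (SPE) model states that, for some positive diagonal matrix $\Lambda$,
$$\Lambda\beta=\Gamma\eta,\qquad \Lambda^{-1}\Sigma\Lambda^{-1}=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T. \tag{2}$$
Here $(\Gamma,\Gamma_0)$ is orthogonal and $\Gamma$ has $u$ columns. The matrices $\Omega$ and $\Omega_0$ describe the material and immaterial variation. Their estimator requires the inverse of the sample covariance matrix, and their article closes by asking for a scale-invariant prediction method for $n<p$. Zhu and Su (2020) studied high-dimensional envelopes under sparsity, in given units.

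We consider the least restrictive form of (2), in which all $p$ scales are unknown. Counting parameters gives no guidance, because there are more scales than observations. Fixed-$p$ theory is also discouraging: with one response and all scales free, it gives no asymptotic gain over least squares (Cook and Su, 2016, Corollary 2.5).

The closest available guarantees come from $\ell_1$ methods. Optimizing a ridge penalty over rescalings leads to the lasso (Grandvalet, 1998). With $u=1$, the standardized coefficients satisfy
$$\Big(\sum_i|\beta_i|\Sigma_{ii}^{1/2}\Big)^2\le 1+\operatorname{tr}(\Omega_0)/\Omega .$$
The theory of convex aggregation (Bunea et al., 2007) then gives rates of order $(\log p/n)^{1/2}$ when the right side is bounded. Faster rates are known under conditions on the correlations of the design (van de Geer and Lederer, 2013; Dalalyan et al., 2017). Model (2) places almost no restriction on the correlations of predictors that receive little weight in the unknown units.

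We show that the square-root rate is one of three regimes. In the second, the risk is the cube root of the usual PLS variance term, apart from logarithms. In the third, the risk is linear in the total immaterial variation. Section 2 gives the estimator and the matching bounds. Section 3 states the two geometric results behind them. Proofs are in the Supplement that follows the references.

## 2. Scale-Invariant Prediction

### 2.1. Formulation

For a representation (2), define
$$K_j=\frac{\operatorname{tr}(\Omega_0^j)}{n\,\lambda_{\min}(\Omega)^j},\qquad j=1,2. \tag{3}$$
Indices of this kind govern the rates of Cook and Forzani (2018, 2019). Let $\mathcal P(u,\kappa_1,\kappa_2)$ be the class of regressions (1) having a representation (2) of dimension at most $u$ with $K_1\le\kappa_1$ and $K_2\le\kappa_2$. Its minimax risk is
$$\mathcal R(u,\kappa_1,\kappa_2)=\inf_{\tilde\beta}\ \sup_{\mathcal P(u,\kappa_1,\kappa_2)}E|\tilde\beta-\beta|^2_\Sigma .$$

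The risk of a scale-equivariant estimator does not change when the predictors are rescaled. A lower bound on $\mathcal R$ therefore applies to every such estimator even over the subclass with $\Lambda=I$.

For comparison, suppose that $\Lambda$ is known and $u=1$. Then a split-sample version of PLS has risk at most
$$C(1/n+K_2), \tag{4}$$
whatever the values of $p$ and $K_1$. Section F contains the short calculation.

Our upper bound does not require (2). For any positive diagonal $\Lambda$, let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $\Lambda^{-1}\Sigma\Lambda^{-1}$, and put
$$K_j(\Lambda,k)=\frac{|\Lambda\beta|^{2j}}{n}\sum_{i>k}\lambda_i^j,$$
where $|\cdot|$ is the Euclidean norm. Under (2), $|\Lambda\beta|^2\le1/\lambda_{\min}(\Omega)$, so $K_j(\Lambda,u)\le K_j$.

### 2.2. Estimation

For a matrix $N$ with singular values $s_1\ge s_2\ge\cdots$, write
$$T_1(N;k)=\sum_{i>k}s_i,\qquad T_2(N;k)=\Big(\sum_{i>k}s_i^2\Big)^{1/2}.$$
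Split the data into four blocks of $m=\lfloor n/4\rfloor$ observations, with predictor matrices $\mathbb X_1,\dots,\mathbb X_4$. Divide each predictor by its root mean square in the first block.

Let $\mathcal A(k,\rho,h)$ be the set of vectors $b$ such that $|\mathbb X_1b|<2\sqrt m$ and, for some positive diagonal $D$,
$$b^TD^{-1}b<1,\qquad T_1(\mathbb X_1D\mathbb X_1^T/m;k)<\rho,\qquad T_2(\mathbb X_1D\mathbb X_2^T/m;k)<h. \tag{5}$$
Thus $b$ is a candidate if some choice of units makes it short and leaves little variation beyond $k$ components.

Let $\mathcal G$ consist of $\infty$ and the powers of 2 in $[n^{-2},n^2]$. The estimator is constructed in three steps.

1. For each $k\le n$ and $\rho,h,\delta^2\in\mathcal G$ with $\delta\le1$, run through a fixed enumeration of the rational vectors. Retain a vector if it lies in $\mathcal A(k,\rho,h)$ and is farther than $\delta$ from all previously retained vectors, in the distance $|\mathbb X_1(b-b')|/\sqrt m$. Add $0$ to the resulting net.
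2. From each net, select the member with the smallest residual sum of squares on the third block.
3. From these selections and $0$, choose the vector with the smallest residual sum of squares on the fourth block.

Ties are broken in a fixed order. Let $\hat\beta$ be the result, expressed in the original units. It is equivariant under all positive rescalings of the predictors. Each net is finite, and since $\mathcal A(k,\rho,h)$ is open, each of its points is within $\delta$ of the net.

### 2.3. Prediction risk

Define the increasing concave function
$$\psi(x,y)=x+\min(x^{1/2},y^{1/3}).$$

**Theorem 2.1** *For every regression (1), every positive diagonal $\Lambda$ and every $k\ge1$,*
$$E|\hat\beta-\beta|_\Sigma^2\le C\min\Big[1,\ \psi\big\{K_1(\Lambda,k)\log p,\ K_2(\Lambda,k)\log^2p\big\}+\frac{k\log^8p}{n}\Big].$$

The same estimator satisfies this bound for all units and all numbers of components. No sparsity or lower bound on the eigenvalues of $\Sigma$ is assumed. With several responses, the theorem can be applied to each one.

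**Corollary 2.2** *Suppose that (2) holds with $\lambda_{\min}(\Omega)\ge cp$ and $\lambda_{\max}(\Omega_0)\le C$. Then*
$$E|\hat\beta-\beta|_\Sigma^2\le C'\Big\{\Big(\frac{\log^2p}{np}\Big)^{1/3}+\frac{u\log^8p}{n}\Big\},$$
*where $C'$ depends only on $c$ and $C$.*

This follows because $K_1=O(1/n)$ and $K_2=O\{1/(np)\}$. So if a regression is abundant in some unknown units and $p\ge n^2$, the parametric rate $u/n$ is attained up to a power of $\log p$.

### 2.4. Minimax rate

**Theorem 2.3** *Let $u\ge1$ and $\kappa_1,\kappa_2>0$. Put $x=\kappa_1\log p$, $y=\kappa_2\log^2p$ and $\psi^*=\min\{1,\psi(x,y)\}$. Assume that*
$$p\ge n^2\qquad\text{and}\qquad \psi^*\ge u\log^8p/n .$$
*If $y<\min(1,x^3)$, assume also that $p\ge8\max(n^2,n/\kappa_2)^3$. Then*
$$c\,\psi^*\le\mathcal R(u,\kappa_1,\kappa_2)\le C\psi^*,$$
*and $\hat\beta$ attains the upper bound.*

For $x\le1$, the rate is the median of $x$, $y^{1/3}$ and $x^{1/2}$.

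| Regime | Order of the minimax risk |
|---|---|
| $y\ge x^{3/2}$ | $(\kappa_1\log p)^{1/2}$ |
| $x^3\le y\le x^{3/2}$ | $(\kappa_2\log^2p)^{1/3}$ |
| $y\le x^3$ | $\kappa_1\log p$ |

In the first two regimes, the lower bound holds even if $\Sigma$ is known. In the third, some relation between $p$ and $\kappa_2$ is to be expected, since $K_2\ge nK_1^2/p$ always holds.

As an illustration, take $u=1$, $\kappa_1=1/n$ and $\kappa_2=1/(ns)$. These values arise when $s$ predictors carry comparable information in the unknown units and the rest receive negligible weight. Let $s$ be a power of $n$, let $p$ be a sufficiently large power of $n$, and ignore logarithms. With known units the risk is $O(1/n)$ for every $s$. With unknown units it is $n^{-1/2}$ for $s\le n^{1/2}$, then $(ns)^{-1/3}$ for $n^{1/2}\le s\le n^2$, and it reaches $1/n$ only at $s=n^2$.

**Corollary 2.4** *Let $u$ be fixed, $\log^8p=o(n)$ and $p\ge8\max(n^2,n/\kappa_2)^3$. Then $\mathcal R(u,\kappa_1,\kappa_2)\to0$ if and only if $\kappa_1\log p\to0$.*

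Sufficiency follows from Theorem 2.1 and necessity from Theorem 2.3. By (4), no condition on $\kappa_1$ is needed when the units are known, $u=1$ and $\kappa_2\to0$.

## 3. Geometry of Rescaling

Fix vectors $a_1,\dots,a_p\in\mathbb R^p$, and for nonnegative weights $d$ put
$$M_d=\sum_id_ia_ia_i^T .$$
When the $a_i$ are the columns of $\Sigma^{1/2}$, the eigenvalues of $M_d$ are those of the covariance matrix of the rescaled predictors $d_i^{1/2}X_i$.

Let $\mathcal F(k,\rho,h)$ be the set of vectors $f=\sum_ib_ia_i$ with $|f|\le4$ for which some positive $d$ satisfies
$$\sum_ib_i^2/d_i\le1,\qquad T_1(M_d;k)\le\rho,\qquad T_2(M_d;k)\le h .$$
Let $\mathcal N(\mathcal F,\delta)$ be the smallest number of balls of radius $\delta$ that cover $\mathcal F$.

**Proposition 3.1** *For any $a_1,\dots,a_p$, $1\le k\le p$ and $1/p\le\delta\le1$,*
$$\log\mathcal N\{\mathcal F(k,\rho,h),\delta\}\le C\Big\{k\log^3p+\min\Big(\frac{\rho\log p}{\delta^2},\ \frac{h^2\log^2p}{\delta^4}\Big)\Big\}.$$

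The bound involving $\rho$ follows from column selection and Maurey's sampling argument (Pisier, 1981). The bound involving $h$ is the new one, and it produces the cube root. Its proof uses a small sample of predictors as a label for $f$. The sample need not approximate $f$ accurately, but two vectors with the same label must be close. The construction borrows the median of means (Nemirovsky and Yudin, 1983) and leverage sampling (Drineas et al., 2008).

To use Proposition 3.1, the condition on $T_2(M_d;k)$ must be checked from data. The Gram matrix of a single block is unsuitable because its diagonal inflates $T_2$. We use the product of two blocks, as in the cross-data matrix of Yata and Aoshima (2010), and need control that is uniform over all rescalings.

**Proposition 3.2** *Let $G_1,G_2$ be independent $m\times p$ matrices with independent $N(0,1/m)$ entries, where $2\le m\le p$. With probability at least $1-Ce^{-cm}$, for all $d\ge0$ and all $k\ge1$,*
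$$T_2(M_d;k)\le C\,T_2(G_1M_dG_2^T;k)+C\sqrt k\,\operatorname{tr}(M_d)\frac{\log^4p}{m}.$$

The passage from entropy to prediction through data-dependent nets is a standard device; see Rakhlin et al. (2017).

## 4. Discussion

Unknown units have a polynomial cost in high dimensions, but they do not prevent accurate prediction. The cost depends on two summaries of the immaterial variation, and it falls to a power of $\log p$ in sufficiently abundant regressions. The estimator never needs to identify $\Lambda$. It relies on the fact that the possible rescalings generate few distinguishable regression functions.

The results have three limitations. First, $\hat\beta$ establishes what is statistically possible, and we do not know a polynomial-time method with the same risk. Second, the risk bounds use normality, although Proposition 3.1 is deterministic. Third, we have not optimized the term $u\log^8p/n$ or the power of $n$ required of $p$, and we do not claim matching bounds outside the range of Theorem 2.3.

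---

# Supplement

## A. Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The projection onto the orthogonal complement of a subspace $W$ is $Q_W$, and $Q_J$ is this projection for $W=\operatorname{span}\{a_i:i\in J\}$.

The quantities $T_1(N;k)$ and $T_2(N;k)$ are the distances from $N$ to the matrices of rank at most $k$, in the nuclear and Frobenius norms. Hence, for $j=1,2$ and any orthogonal projection $Q$,
$$T_j(N+N';k+\operatorname{rank}N')\le T_j(N;k),\qquad T_j(QNQ;k)\le T_j(N;k).$$

We use four published results. In the last two, $G$ is $m\times p$ with independent $N(0,1/m)$ entries.

**(F1)** (Guruswami and Sinop, 2012, Theorem 1.1.) For any $d$ and $k$, some $J$ with $|J|\le2k$ satisfies $\operatorname{tr}(Q_JM_dQ_J)\le2T_1(M_d;k)$.

**(F2)** (Matrix Bernstein inequality; Tropp, 2015, Theorem 6.1.1.) Let $y_1,\dots,y_L$ be independent copies of a vector $y$ of dimension at most $2p$, with $|y|\le C$ and $\|Eyy^T\|\le v$. Then
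$$E\Big\|L^{-1}\sum_ly_ly_l^T-Eyy^T\Big\|\le C\{(v\log p/L)^{1/2}+\log p/L\}.$$

**(F3)** (Liaw et al., 2017, Theorem 1.4.) If $\mathcal T$ is a subset of the unit ball with Gaussian width $w$, then with probability at least $1-e^{-t}$,
$$\sup_{v\in\mathcal T}\big||Gv|-|v|\big|\le C(w+\sqrt t)/\sqrt m .$$

**(F4)** (Krahmer et al., 2014, Theorem 3.1 and inequality (2.1), applied to the matrices $m^{-1/2}I_m\otimes W^T$.) Let $\mathcal W$ be a set of matrices with $p$ rows, $\|W\|\le\alpha$ and $\|W\|_F\le F$. Suppose that its covering numbers in spectral norm satisfy
$$\int_0^\alpha\{\log\mathcal N(\mathcal W,\eta)\}^{1/2}d\eta\le C\alpha\sqrt m .$$
Then with probability at least $1-2e^{-m}$,
$$\sup_{W\in\mathcal W}\big|\|GW\|_F^2-\|W\|_F^2\big|\le C\alpha(\alpha+F).$$

For $v\in\operatorname{span}(a_1,\dots,a_p)$, define the seminorm
$$[v]_J=\inf\Big\{\sum_i|w_i||Q_Ja_i|:\ Q_Jv=\sum_iw_iQ_Ja_i\Big\}.$$
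It decreases as $J$ grows, and it vanishes on $\operatorname{span}\{a_i:i\in J\}$.

**Lemma A.1** *Let $\zeta=C_1(\log p/m)^{1/2}$, with $C_1$ a large absolute constant, and fix $J$ with $|J|\le cm$. With probability at least $1-e^{-cm}$, all $v$ in the span of the $a_i$ satisfy*
$$\big||Gv|-|v|\big|\le|v|/4+\zeta[v]_J. \tag{6}$$

*Proof.* The set $\{v:|v|\le1,\ [v]_J\le1/(4\zeta)\}$ has Gaussian width at most $|J|^{1/2}+(2\log2p)^{1/2}/(4\zeta)$. By (F3), the deviation on this set is at most $1/4$ with the stated probability. Now use homogeneity. ∎

**Lemma A.2** *Let $\mathcal B$ be a fixed finite set with $\log|\mathcal B|\le m$, where $m\ge8$. If $\hat b$ minimizes the residual sum of squares over $\mathcal B$ on $m$ observations from (1), then*
$$E|\hat b-\beta|_\Sigma^2\le C\min_{b\in\mathcal B}|b-\beta|_\Sigma^2+C\log(2|\mathcal B|)/m .$$

*Proof.* Write $\mathbb X(b-\beta)=|b-\beta|_\Sigma\, g_b$, where $g_b\sim N_m(0,I)$ is independent of the error vector $e$. Put $Z=\max_b|e^Tg_b|/|g_b|$, so that $EZ^4\le C\log^2(2|\mathcal B|)$. Comparing residual sums of squares gives
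$$|\mathbb X(\hat b-\beta)|\le|\mathbb X(b-\beta)|+2Z\qquad\text{for all }b\in\mathcal B .$$
The chi-square bound $P(|g_b|^2\le mt)\le(et)^{m/2}$ gives $P(\min_b|g_b|^2\le mt)\le(e^3t)^{m/2}$. Hence $E\max_b|g_b|^{-4}\le C/m^2$. Divide the displayed inequality by $\min_b|g_b|$, square, and apply the Cauchy–Schwarz inequality. ∎

## B. Proof of Proposition 3.1

In the next two lemmas we may discard zero vectors and absorb lengths into $d$, so that $|a_i|=1$. Then $\|M_d\|_F\le1$ implies $d_i\le1$.

**Lemma B.1** *For an integer $1\le L\le p$, the set*
$$\mathcal K=\Big\{\sum_iw_id_i^{1/2}a_i:\ |w|\le1,\ \|M_d\|_F\le1\Big\}$$
*can be covered by $\exp(CL\log^2p)$ balls of radius $CL^{-1/4}$.*

*Proof.* Set $w_i=0$ whenever $|w_i|d_i^{1/2}<p^{-2}$. This moves the vector by at most $1/p$. Call the resulting vector $f$, and write $M=M_d$.

For each remaining index, $d_i^{1/2}/|w_i|$ lies in $[p^{-2},p^2]$. Round this ratio up to a power of 2, attach the sign of $w_i$, and call the result $s_i$. Define a random vector $t$ that equals $s_ia_i$ with probability $w_id_i^{1/2}/s_i\le w_i^2$, and equals $0$ with the remaining probability. Then
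$$Et=f,\qquad Ett^T\preceq2M .$$

Let $y$ be the average of $L$ independent copies of $t$. For each $j$, Chebyshev's inequality shows that
$$\{a_j^T(y-f)\}^2\le8a_j^TMa_j/L \tag{7}$$
with probability at least $3/4$. Take $\lceil C\log p\rceil$ independent copies of $y$. By Hoeffding's inequality and a union bound, there is a realization in which, for every $j$, more than half of the copies satisfy (7). Use such a realization as the label of $(w,d)$. Each draw of $t$ comes from a fixed set of $Cp\log p$ vectors, so there are at most $\exp(CL\log^2p)$ labels.

Suppose that $(w,d)$ and $(w',d')$ have the same label. For every $j$, some copy of $y$ satisfies (7) for both. With $v=f-f'$, this gives
$$(a_j^Tv)^2\le16a_j^T(M+M')a_j/L .$$
Multiplying by $d_j$ and summing,
$$v^TMv\le16\operatorname{tr}\{M(M+M')\}/L\le32/L .$$
Since $|w|\le1$, we have $(v^Tf)^2\le v^TMv\le32/L$, and likewise for $f'$. Therefore $|v|^2=v^Tf-v^Tf'\le12L^{-1/2}$. One representative for each label gives the cover. ∎

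Lemma B.1 requires all of $M_d$ to be small. The next lemma removes large leading eigenvalues.

**Lemma B.2** *There is an absolute constant $c_0>0$ with the following property. For $1\le k\le p$, there is a family of at most $\exp(Ck\log^2p)$ subspaces of $\operatorname{span}(a_1,\dots,a_p)$, each of dimension at most $k$, such that whenever $T_2(M_d;k)\le c_0\|M_d\|_F$, some member $W$ satisfies*
$$\|Q_WM_dQ_W\|_F\le\|M_d\|_F/2 .$$

*Proof.* Normalize $M=M_d$ so that $\|M\|_F=1$. Among its $k$ largest eigenvalues, retain those that are at least $c_0/\sqrt k$. This gives a decomposition
$$M=M_1+M_0,\qquad M_1=US^2U^T,\qquad\|M_0\|_F\le\sqrt2c_0 .$$
Let $USV^T$ be the corresponding part of the singular value decomposition of the matrix with columns $d_i^{1/2}a_i$, and let $v_i^T$ be the rows of $V$. Then
$$\sum_iv_iv_i^T=I,\qquad UU^Td_i^{1/2}a_i=USv_i .$$
In particular, $d_i\ge c_0|v_i|^2/\sqrt k$.

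*Step 1: sampling.* If $|v_i|^2\ge1/(2p)$, let $s_i$ be $d_i^{1/2}/|v_i|$ rounded down to a power of 2, and put $\theta_i=s_iv_i/d_i^{1/2}$. These $s_i$ lie in $[cp^{-1/4},(2p)^{1/2}]$. For the other indices put $s_i=0$ and $\theta_i=0$; their contribution to $\sum_iv_iv_i^T$ is at most $I/2$.

Let $(t,\theta)$ equal $(s_ia_i,\theta_i)$ with probability $|v_i|^2/k$, and $(0,0)$ with the remaining probability. Then $t=US\theta+z$, where $z=(I-UU^T)t$, and
$$|\theta|\le1,\qquad\frac{I}{8k}\preceq E\theta\theta^T\preceq\frac Ik,\qquad Ezz^T\preceq\frac{M_0}{k}.$$

Put $\ell=\lceil\log4p\rceil$, and take $L=C_0k\ell$ independent draws, where $C_0$ is a large integer constant. Let $\Theta$ be the matrix whose columns are the draws of $\theta$. With positive probability, both of the following hold.

(i) $(C_0\ell/16)I\preceq\Theta\Theta^T\preceq2C_0\ell I$.

(ii) For every $j$, there is a set $O_j$ of at most $3\ell$ draws such that
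$$\sum_{l\notin O_j}(a_j^Tz_l)^2\le3C_0\ell\,a_j^TM_0a_j .$$

Indeed, (i) has probability at least $3/4$ by (F2) and Markov's inequality. For (ii), put $B_j=C_0a_j^TM_0a_j$. If $B_j=0$ there is nothing to prove. Otherwise the variables $\xi_l=\min\{1,(a_j^Tz_l)^2/B_j\}$ are independent, lie in $[0,1]$, and have total mean at most $\ell$. Thus
$$P\Big(\sum_l\xi_l>3\ell\Big)\le e^{(e-1)\ell-3\ell}\le1/(4p).$$
Take $O_j=\{l:\xi_l=1\}$ and use a union bound over $j$.

Label $d$ by a sequence $(t_1,\dots,t_L)$ satisfying (i) and (ii). There are at most $(Cp\log p)^L\le\exp(Ck\log^2p)$ labels.

*Step 2: equal labels.* Suppose that $d$ and $d'$ have the same label. Put
$$F=US\Theta,\qquad F'=U'S'\Theta',\qquad\Delta=F-F'.$$
Column $l$ of $\Delta$ equals $z_l'-z_l$. For $l\notin O_j\cup O_j'$ we bound its inner product with $a_j$ by (ii). For the other draws, of which there are at most $6\ell$, we use $(a_j^TUS\theta)^2\le a_j^TM_1a_j$ and its primed version. This gives
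$$|\Delta^Ta_j|^2\le6C_0\ell\,a_j^T(M_0+M_0')a_j+12\ell\,a_j^T(M_1+M_1')a_j .$$
Multiply by $d_j$ and sum. With $\epsilon=17c_0+24/C_0$, we obtain
$$\operatorname{tr}(\Delta^TM\Delta)\le C_0\ell\epsilon .$$
The same bound holds with $M'$ in place of $M$.

By (i), $FF^T\preceq2C_0\ell M$, so $\|F^T\Delta\|_F\le C_0\ell\sqrt{2\epsilon}$, and likewise for $F'$. Consequently,
$$\|\Delta\Delta^T\|_F=\|F^T\Delta-F'^T\Delta\|_F\le2C_0\ell\sqrt{2\epsilon}.$$
Let $W=\operatorname{span}(U')$. Then $Q_WF=Q_W\Delta$, and (i) gives
$$(C_0\ell/16)\,Q_WM_1Q_W\preceq Q_W\Delta\Delta^TQ_W .$$
Therefore $\|Q_WMQ_W\|_F\le32\sqrt{2\epsilon}+\sqrt2c_0$. This is at most $1/2$ when $c_0$ is small and $C_0$ is large. Take one subspace $W$ for each label. ∎

*Proof of Proposition 3.1.* Let $f\in\mathcal F(k,\rho,h)$ have coefficients $b$ and weights $d$. Put $M=M_d$, and choose $J$ by (F1).

For the first bound, Cauchy–Schwarz gives $\sum_i|b_i||Q_Ja_i|\le(2\rho)^{1/2}$. Sampling $L$ terms with probabilities proportional to $|b_i||Q_Ja_i|$ approximates $Q_Jf$ with mean squared error at most $2\rho/L$. With $L=\lceil8\rho/\delta^2\rceil$, the vector $f$ is therefore within $\delta/2$ of the span of at most $2k+L$ of the $a_i$. There are at most $(p+1)^{2k+L}$ such spans, and the ball of radius 4 in each has a $\delta/2$-net of size at most $(Cp)^{2k+L}$. This proves the first bound.

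For the second, start with $W=\operatorname{span}\{a_i:i\in J\}$, so that
$$\|Q_WMQ_W\|_F\le2T_1(M;k)\le2\sqrt p\,h .$$
We always have $T_2(Q_WMQ_W;k)\le h$. As long as $\|Q_WMQ_W\|_F>h/c_0$, Lemma B.2 applies to the vectors $Q_Wa_i$, and enlarging $W$ by the resulting subspace halves the norm. After at most $C\log p$ steps,
$$\|Q_WMQ_W\|_F\le h/c_0 .$$
The final $W$ has dimension at most $Ck\log p$. It belongs to a family of size $\exp(Ck\log^3p)$ that does not depend on $d$.

For each such $W$, cover $(I-Q_W)f$ by a $\delta/2$-net of size $\exp(Ck\log^2p)$. The vector $Q_Wf$ lies in $(h/c_0)^{1/2}\mathcal K$, where $\mathcal K$ is formed from the vectors $Q_Wa_i$. Lemma B.1 with $L=\lceil Ch^2/\delta^4\rceil$ covers this set at radius $\delta/2$, which proves the second bound when $L\le p$. When $L>p$, the volumetric bound $Cp\log p$ suffices. ∎

## C. Proof of Proposition 3.2

By homogeneity, assume that $|a_i|=1$ and $\sum_id_i=1$, and write $M=M_d$. Put $\tau=C_2\log^4p/m$, with $C_2$ large enough that $\tau\ge1728\zeta^2$. If $\tau>1$ the conclusion is trivial, so assume $\tau\le1$.

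Work on the event that (6) holds for $G_1$ and $G_2$ with $J=\emptyset$. Polar decomposition gives $M^{1/2}x=\sum_id_i^{1/2}w_ia_i$ with $|w|=|x|$, and hence
$$[M^{1/2}x]_\emptyset\le|x|. \tag{8}$$
Define
$$R=\tau(M+\tau I)^{-1},\qquad B=\tau(I-R)=\tau M(M+\tau I)^{-1}.$$
The matrix $B$ is a version of $M$ whose eigenvalues are capped at $\tau$.

*Step 1: a uniform lower bound.* We claim that, with probability at least $1-Ce^{-cm}$, for all $d$,
$$\|G_2B\|_F\ge\tfrac12\|B\|_F-C\tau,\qquad\|G_1BG_2^T\|_F\ge\tfrac12\|BG_2^T\|_F-C\tau. \tag{9}$$

Let $H=I$ or, conditionally on $G_2$, let $H=G_2$. In both cases $|Hv|\le2|v|+\sqrt\tau[v]_\emptyset$. Together with (8) and $\|M^{1/2}R\|\le\sqrt\tau/2$, this yields
$$\|HB\|\le3\tau,\qquad\|HRM^{1/2}\|\le2\sqrt\tau,\qquad|HRa_i|\le|Ha_i|+\|HB\|/\tau\le6 .$$
We estimate the spectral-norm covering numbers of the set $\mathcal W$ of all matrices $BH^T$. For another probability vector $d'$, the resolvent identity gives
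$$(B'-B)H^T=R'(M'-M)RH^T. \tag{10}$$

Let $y_i$ be the vector obtained by stacking $R^{1/2}a_i$ and $HRa_i$. Then $|y_i|^2\le37$ and $\|\sum_id_iy_iy_i^T\|\le5\tau$. Fix $\eta\le\tau/2$. By (F2), there is an empirical distribution $d'$ of $L=\lceil C\tau\log p/\eta^2\rceil$ indices such that
$$\Big\|\sum_i(d_i'-d_i)y_iy_i^T\Big\|\le\eta .$$
The first diagonal block of this inequality implies $M'+\tau I\succeq(M+\tau I)/2$. Thus $R'\preceq2R$, and since $R'^2\preceq R'$, we get $\|R'R^{-1/2}\|\le\sqrt2$. The off-diagonal block gives $\|R^{1/2}(M'-M)RH^T\|\le\eta$. By (10),
$$\|(B'-B)H^T\|\le\sqrt2\eta .$$
There are at most $p^L$ choices of $d'$. Hence $\log\mathcal N(\mathcal W,\eta)\le C\tau\log^2p/\eta^2$ for all $\eta\le3\tau$.

Identity (10) also gives $\|(B'-B)H^T\|\le6\sum_i|d_i'-d_i|$, so $\log\mathcal N(\mathcal W,\eta)\le p\log(C/\eta)$. Use this bound below $\tau/p$ and the previous one above it:
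$$\int_0^{3\tau}\{\log\mathcal N(\mathcal W,\eta)\}^{1/2}d\eta\le C(\tau+\sqrt\tau\log^2p)\le C\tau\sqrt m .$$
Apply (F4) to the subsets of $\mathcal W$ with $\|W\|_F\le2^j\tau$, for $j=0,1,\dots,C\log p$. For a matrix $G$ independent of $H$, this gives
$$\|GW\|_F^2\ge\|W\|_F^2-C\tau(\tau+\|W\|_F)\qquad\text{for all }W\in\mathcal W .$$
The choices $(G,H)=(G_2,I)$ and $(G_1,G_2)$ prove (9).

*Step 2: large eigenvalues.* For $\nu\ge16\zeta^2$, write $M=M_{>\nu}+M_{\le\nu}$ according to the size of the eigenvalues. By (6) and (8), for $j=1,2$,
$$\tfrac12|v|\le|G_jv|\le\tfrac32|v|\ \ \text{on the range of }M_{>\nu},\qquad\|G_jM_{\le\nu}^{1/2}\|\le\tfrac32\sqrt\nu. \tag{11}$$
Put $Z=G_1MG_2^T$ and $h=T_2(Z;k)$. Taking $\nu=16\zeta^2$ in (11) shows that
$$s_i(Z)\ge\lambda_i(M)/4-9\nu/4\ge\lambda_i(M)/8\qquad\text{whenever }\lambda_i(M)\ge288\zeta^2 .$$

Now put $M_+=M_{>\tau/6}$, $M_-=M_{\le\tau/6}$ and $r=\operatorname{rank}M_+$. The last display implies
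$$T_2(M_+;k)\le8h,\qquad\tau\sqrt r\le\tau\sqrt k+48h .$$
The matrix $G_1M_-G_2^T$ differs from $Z$ by a matrix of rank at most $r$, and by (11) its spectral norm is at most $\tau$. Therefore
$$\|G_1M_-G_2^T\|_F\le h+\tau\sqrt{k+r}\le C(h+\tau\sqrt k). \tag{12}$$

*Step 3: small eigenvalues.* Let $B_+$ be the part of $B$ on the range of $M_+$. Checking each eigenvalue shows that
$$B=M_-+B_+-M_-B/\tau .$$
By (11), $\|G_1B_+G_2^T\|_F\le\frac94\tau\sqrt r$ and $\|G_1M_-\|\le\tau/4$. Together with (12),
$$\|G_1BG_2^T\|_F\le C(h+\tau\sqrt k)+\tfrac14\|BG_2^T\|_F .$$
The two inequalities in (9) now give $\|B\|_F\le C(h+\tau\sqrt k)$. Finally, $\|M_-\|_F\le\frac76\|B\|_F$, so
$$T_2(M;k)\le T_2(M_+;k)+\|M_-\|_F\le C(h+\tau\sqrt k).\qquad∎$$

## D. Proof of Theorem 2.1

By equivariance we may describe the nets in the original units. The final step of the estimator selects among at most $Cn\log^3n$ vectors, including $0$. By Lemma A.2, its risk given the first three blocks is at most $C$. It is also at most $C$ times the loss of any one vector selected in step 2, plus $C\log n/n$. We may therefore assume that $k\log^8p\le cn$ and $\beta\ne0$.

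Let $A=\Sigma^{1/2}$, with columns $a_i$, and write $\mathbb X_j=\sqrt m\,G_jA$. If $D=\operatorname{diag}(d)$, then $\mathbb X_iD\mathbb X_j^T/m=G_iM_dG_j^T$. Let $\mathcal E$ be the event that

- (6) holds for $G_1$ and all $J$ with $|J|\le5k$;
- Proposition 3.2 holds for the vectors $Q_Ja_i$, for all $J$ with $|J|\le2k$;
- $|G_1A\beta|<2$.

There are at most $(p+1)^{5k}$ sets $J$, so $P(\mathcal E^c)\le Ce^{-cn}$. We work on $\mathcal E$.

*Step 1: candidates satisfy population bounds.* Let $b\in\mathcal A(k,\rho,h)$, with weights $d$ as in (5), and put $M=M_d$. Applying (F1) to the vectors $G_1a_i$ gives $J$ with $|J|\le2k$ and
$$\sum_id_i\operatorname{dist}^2\big(G_1a_i,\ \operatorname{span}\{G_1a_j:j\in J\}\big)\le2\rho .$$
By (6) for $J\cup\{i\}$, the $i$th distance is at least $\frac34|Q_Ja_i|$. Hence
$$\operatorname{tr}(Q_JMQ_J)\le4\rho,\qquad[Ab]_J\le2\sqrt\rho. \tag{13}$$
The difference $M-Q_JMQ_J$ has rank at most $4k$. Thus $T_1(M;4k)\le4\rho$ and $T_2(G_1Q_JMQ_JG_2^T;5k)\le h$. Proposition 3.2 yields
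$$T_2(M;9k)\le T_2(Q_JMQ_J;5k)\le h':=C(h+\sqrt k\,\rho\log^4p/n). \tag{14}$$

*Step 2: size and accuracy of a net.* Put
$$x=\rho\log p/n,\qquad y=h^2\log^2p/n,\qquad z=k\log^8p/n .$$
Let $\delta^2$ be the smallest member of $\mathcal G$ that is at least $C_3\{\psi(x,y)+z\}$, where $C_3$ is large enough that $4\zeta\sqrt\rho\le\delta/4$. Suppose for now that $\delta^2$ is below a small absolute constant.

For two candidates $b,b'$, put $v=A(b-b')$. By (13), $[v]_{J\cup J'}\le4\sqrt\rho$, so (6) gives
$$\big||G_1v|-|v|\big|\le|v|/4+\delta/4 .$$
Thus distinct retained vectors are at least $3\delta/5$ apart in $|\cdot|_\Sigma$, and every candidate is within $2\delta$ of the net in that norm. Similarly, (6) and (13) give $|Ab|\le4$ for every candidate.

By Step 1, $A$ maps the retained vectors into $\mathcal F(9k,4\rho,h')$. Proposition 3.1 at radius $\delta/4$ bounds the logarithm of the size of the net by
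$$C\Big\{k\log^3p+n\min\Big(\frac{x}{\delta^2},\ \frac{y+x^2z}{\delta^4}\Big)\Big\},$$
where we used $h'^2\log^2p/n\le C(y+x^2z)$. We have $\delta^2\ge x$ and $\delta^2\ge z$, and either $\delta^4\ge x$ or $\delta^6\ge y$. In both cases the bound is at most $Cn\delta^2\le m$.

If $\beta\in\mathcal A(k,\rho,h)$, Lemma A.2 shows that the vector selected from this net has conditional risk at most $C\delta^2$. The same bound then holds for $\hat\beta$, given the first two blocks. It also holds when $\delta^2$ is not small, because the conditional risk is always at most $C$.

*Step 3: the true coefficient is a candidate.* Take $D=2|\Lambda\beta|^2\Lambda^{-2}$, so that $\beta^TD^{-1}\beta=1/2$. Let $N$ be $M_d$ minus its $k$ leading spectral terms, and define
$$\hat\rho=\operatorname{tr}(G_1NG_1^T),\qquad\hat h=\|G_1NG_2^T\|_F .$$
Since $EG_j^TG_j=I$ and the blocks are independent,
$$E\hat\rho=2nK_1(\Lambda,k),\qquad E\hat h^2=4nK_2(\Lambda,k).$$
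Let $\rho$ and $h$ be the smallest members of $\mathcal G$ exceeding $\hat\rho$ and $\hat h$. Then $\beta\in\mathcal A(k,\rho,h)$.

Rounding to the grid changes $\min(1,\psi)$ by at most a constant factor and an additive term $Cz$. This includes rounding to $\infty$, which occurs only when the corresponding argument of $\psi$ already exceeds 1. On $\mathcal E$, the conditional risk of $\hat\beta$ is therefore at most
$$C\big\{\psi(\hat\rho\log p/n,\ \hat h^2\log^2p/n)+z\big\}.$$
Take expectations, use the concavity of $\psi$, and add $CP(\mathcal E^c)$. ∎

## E. Proof of Theorem 2.3

The upper bound follows from Theorem 2.1. For the lower bound, put
$$\psi_1=\min(1,x^{1/2},y^{1/3}),\qquad\psi_2=\min(1,x),$$
so that $\psi^*\le\psi_1+\psi_2$. If $\psi_1\ge\psi_2$, then $\psi_1\ge\log^8p/(2n)$ and Lemma E.1 below applies. Otherwise $y<\min(1,x^3)$, so the additional assumption on $p$ is in force and Lemma E.2 applies. Note that $\psi^*\ge u\log^8p/n$ implies $p\le e^n$.

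Both lemmas use the following reduction. Suppose that $\beta=1_S/(2|S|)$ for a set $S$ of predictors, where $1_S$ is its indicator vector. Suppose also that the constant vector is an eigenvector of the submatrix $\Sigma_S$ for its largest eigenvalue, which is simple. Compute (3) with this eigenvalue as $\Omega$ and the remaining eigenvalues of $\Sigma_S$ as those of $\Omega_0$. If $K_j<\kappa_j$ for $j=1,2$ and $\operatorname{var}(Y)<1$, then the regression is a limit of members of $\mathcal P(1,\kappa_1,\kappa_2)$ with the same $\Sigma$.

To see this, let $\Lambda_t^{-1}$ have diagonal entries 1 on $S$ and $t$ elsewhere. Let $\gamma_t$ be the leading unit eigenvector of $\Lambda_t^{-1}\Sigma\Lambda_t^{-1}$, with the appropriate sign, and put $\beta_t=\Lambda_t^{-1}\gamma_t/(2|S|^{1/2})$. Model (2) holds exactly for $\beta_t$. As $t\downarrow0$, we have $\beta_t\to\beta$, and the indices converge to the values above.

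The distributions converge in total variation, and the truncated loss $\min(1,|b-\beta|_\Sigma^2)$ is continuous in $\beta$ uniformly in $b$. It therefore suffices to bound the truncated risk over a finite family of such limits. In both constructions, all latent variables are independent standard normals, and any unused predictors are further independent standard normals. We take $\sigma^2=1/4$.

**Lemma E.1** *If $p\ge n^2$ and $\psi_1\ge C\log^2p/n$, then $\mathcal R(1,\kappa_1,\kappa_2)\ge c\psi_1$.*

*Proof.* Choose a prime $q$ between $\frac14\log_2p$ and $\frac12\log_2p$. For a small constant $c_1$, let $N$ be the largest multiple of $q^2$ such that
$$\delta^2:=N/n\le c_1\psi_1 .$$
By assumption, $\delta^2\ge c_1\psi_1/2$.

Take $N/q^2$ disjoint copies of the plane $\mathbb F_q^2$, together with their nonvertical lines. There are $N$ points and $N$ lines. Each line contains $q$ points, each point lies on $q$ lines, and two lines share at most one point.

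Put $\theta=N/(q\sqrt n)$. For every line $\ell$ and sign pattern $\xi\in\{-1,1\}^\ell$, define a predictor
$$X_{\ell,\xi}=g+\theta\Big(\sum_{j\in\ell}\xi_jz_j+e_{\ell,\xi}\Big).$$
This uses $N2^q\le n\sqrt p\le p$ predictors and defines a fixed $\Sigma>0$.

For $\omega\in\{-1,1\}^N$, let $S_\omega$ contain, for each line $\ell$, the predictor whose pattern is the restriction of $\omega$ to $\ell$. Then
$$\Sigma_{S_\omega}=11^T+\theta^2(H+I),\qquad H_{\ell\ell'}=|\ell\cap\ell'| .$$
The nonnegative matrix $H$ has constant row sums. Hence the constant vector is the simple leading eigenvector of $\Sigma_{S_\omega}$, with eigenvalue at least $N$. Also,
$$\operatorname{tr}(H+I)\le2Nq,\qquad\operatorname{tr}\{(H+I)^2\}=N\{(q+1)^2+q(q-1)\}\le3Nq^2 .$$
For small $c_1$, it follows that
$$K_1\le2\delta^4/q<\kappa_1,\qquad K_2\le3\delta^6/q^2<\kappa_2 .$$

With $\beta_\omega=1_{S_\omega}/(2N)$,
$$2\beta_\omega^TX=g+n^{-1/2}\sum_j\omega_jz_j+\frac\theta N\sum_{(\ell,\xi)\in S_\omega}e_{\ell,\xi}.$$
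Thus $\operatorname{var}(Y)<1$. Changing one sign of $\omega$ changes $\beta_\omega^TX$ by a variable of variance $\{4/n+2/(qn)\}/4\le5/(4n)$. The Kullback–Leibler divergence between the two samples is therefore at most $5/2$.

Given an estimate $b$, let $\hat\omega_j$ be the sign of the coefficient of $z_j$ in $b^TX$. Then
$$\min(1,|b-\beta_\omega|_\Sigma^2)\ge\#\{j:\hat\omega_j\ne\omega_j\}/(4n).$$
Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if neighboring vertices of the cube have divergence at most $\alpha$, the maximum expected number of sign errors is at least $Ne^{-\alpha}/4$. The risk is therefore at least $cN/n=c\delta^2$. ∎

**Lemma E.2** *If $8\max(n^2,n/\kappa_2)^3\le p\le e^n$, then $\mathcal R(1,\kappa_1,\kappa_2)\ge c\psi_2$.*

*Proof.* By monotonicity, assume that $\kappa_1\le1/\log p$. Put
$$s=\lfloor p^{1/3}\rfloor,\qquad N=s^2,\qquad\rho=n\kappa_1/2,\qquad\delta^2=\rho\log s/(4n).$$
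Then $s\ge\max(n^2,n/\kappa_2)$ and $c\psi_2\le\delta^2\le1/24$.

Arrange $sN$ predictors in $s$ groups of size $N$. Let $S$ contain one predictor from each group, chosen uniformly and independently, and define
$$X_i=g+\delta z\,1\{i\in S\}+\sqrt\rho\,e_i,\qquad\beta=1_S/(2s).$$
Here $\Sigma_S=(1+\delta^2)11^T+\rho I$. Hence
$$K_1\le\rho/n<\kappa_1,\qquad K_2\le\rho^2/(ns)<\kappa_2,$$
and $\operatorname{var}(Y)<1$.

*Step 1: a simpler experiment.* Replace $Y$ by $Y'=(g+\delta z)/2+\varepsilon$. Conditioning on the latent variables shows that the divergence between the two samples is at most $n\rho/(2s)\le1/8$. Their total variation distance is therefore at most $1/4$.

In the new experiment, reveal all $n$ values of $g$ and $z$. The responses then carry no further information about $S$. The posterior probability that predictor $i$ belongs to $S$ is
$$\pi_i=L_i/(N\bar L),$$
where $L_i$ is the likelihood ratio for shifting column $i$ by $\delta z$, and $\bar L$ is the average of these ratios over its group.

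*Step 2: the posterior is diffuse.* Let $E_0$ denote expectation when no column is shifted. Given $g$ and $z$, the $L_i$ are then independent with mean 1. Since $2\delta^2/\rho\le1/2$,
$$E_0L_i^2=(1-2\delta^2/\rho)^{-n/2}\le e^{2n\delta^2/\rho}=\sqrt s .$$
Summing over one group, and separating the events $\bar L\ge1/2$ and $\bar L<1/2$, we obtain
$$E\sum_i\pi_i^2=E_0\Big(\bar L\sum_i\pi_i^2\Big)\le\frac{2\sqrt s}{N}+\frac12P_0(\bar L<1/2)\le\frac{4\sqrt s}{N}.$$
The last step is Chebyshev's inequality. Summing over the groups gives $E|\pi|^2\le4/\sqrt s$.

*Step 3: the loss.* Let $b$ be any estimate, restricted to the $sN$ predictors above; the other coordinates can only add to the loss. We have
$$|b-\beta|_\Sigma^2\ge\delta^2\Big(\sum_{i\in S}b_i-\frac12\Big)^2+\rho|b-\beta|^2 .$$
A loss below $\delta^2/16$ therefore requires $\sum_{i\in S}|b_i|>1/4$ and $|b|\le1$. In the new experiment, Markov's inequality bounds the probability of this event by
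$$4E\Big(1\{|b|\le1\}\sum_i|b_i|\pi_i\Big)\le4E|\pi|\le8s^{-1/4}\le1/4 .$$
In the original experiment, the loss is thus at least $\delta^2/16$ with probability at least $1/2$. ∎

## F. Proof of (4)

Work in the known units. Write $\lambda=\Omega$ and $\gamma=\Gamma$, and let $v=\lambda\eta^2\le1$. From the first $m=\lfloor n/2\rfloor$ observations, form the PLS direction
$$w=m^{-1}\sum_lX_lY_l=w_1\gamma+w_0,\qquad w_0\perp\gamma .$$
Then regress $Y$ on $w^TX$ using the remaining observations.

The best multiple of $w$ has loss $vV/(\lambda w_1^2+V)$, where $V=w_0^T\Sigma w_0$. Since $\Gamma_0^TX$ is independent of $Y$, we have $EV\le\operatorname{tr}(\Omega_0^2)/m$. The variable $w_1$ has mean $\lambda\eta$ and variance at most $2\lambda/m$, so for $v>0$,
$$P(|w_1|<\lambda|\eta|/2)\le8/(mv).$$
The expected loss of the best multiple is therefore at most $8/m+4\operatorname{tr}(\Omega_0^2)/(m\lambda^2)$, and it is zero if $v=0$. Estimating the slope adds at most $1/(m-2)$. This proves (4). ∎
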